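# Limits of Compositional Reasoning about Iterated Open Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghani, Kupke, Lambert and Nordvall Forsberg extended Compositional Game Theory with morphisms between games and an operator for infinite iteration, and proposed developing coinductive tools to reason about iterated games. This paper locates a limit to such tools. For games built from finite open games by conditioned sequential composition and iteration, it is decidable whether there is a morphism to a given finite game. For the monoidal product of two games, each a finite opening round followed by the iteration of a finite game, the same problem is $\Sigma^2_1$-complete, and one instance is equivalent to the continuum hypothesis. We also give a four-move game for which ZFC, if consistent, does not decide whether three parallel copies of its iteration have an equilibrium for every utility function. As in the original model, equilibrium functions and utility functions are arbitrary.

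## 1. Introduction

Compositional Game Theory (Ghani et al., 2018a) describes a game by an expression that assembles it from small parts. One hopes to answer questions about the game by reasoning on that expression. For finite games this is always possible in principle. Ghani et al. (2018b) made the question substantial by adding an infinite iteration $\mathcal G_\omega$. They introduced morphisms of games, proved that $\mathcal G_\omega$ is a final coalgebra, and proposed reasoning tools based on coinduction and coalgebraic logic as the next step.

How complete can such tools be? We test them on two questions. Is there a morphism from a given game to a given finite game? And is the game *solvable*, meaning that it has an equilibrium for every utility function? The answers depend on whether iterated games are placed in parallel.

- For games built from finite games by conditioned sequential composition and iteration, nested arbitrarily, both questions are decidable (Theorem 23).
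- Let $\mathcal L$ be a finite opening round followed by the iteration of a finite game. Existence of a morphism from $\mathcal L\otimes\mathcal L$ to a finite game is complete for $\Sigma^2_1$, the existential fragment of third-order arithmetic. Solvability of $\mathcal L\otimes\mathcal L$ composed with one more finite open game is $\Pi^2_1$-complete (Theorem 16). Hence neither problem has a sound and complete effective proof system.
- There is a game $\mathcal C$ with four moves and four utilities such that $\mathcal C_\omega\otimes\mathcal C_\omega$ is solvable, while solvability of $\mathcal C_\omega\otimes\mathcal C_\omega\otimes\mathcal C_\omega$ is independent of ZFC, assuming ZFC is consistent (Theorem 10).

We keep the setting of Ghani et al. (2018b). The iterated games have no state and trivial coutility, their equilibrium functions need not come from maximisation, and utility functions need not be measurable.

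The lack of state is the main obstacle to the lower bound. Deleting the first round is an endomorphism of every $\mathcal G_\omega$, so a morphism out of $\mathcal G_\omega$ can never be forced to depend on a specified round. Our encoding must therefore work on a tree of rounds that the morphism itself selects.

**Related Work.** Hedges (2018) studies a different notion of morphism of open games, and Abramsky and Winschel (2017) verify equilibria of infinite games by coinduction. For maximisers who move in turn, the equilibria of $\mathcal G_\omega$ are weak subgame perfect equilibria. These exist when there are finitely many outcomes (Flesch et al., 2010; Bruyère et al., 2017). Our decision procedure adapts the transfinite elimination in those papers and the signatures of Streett and Emerson (1989). We know of no earlier decidability or hardness result for iterated open games.

Finite descriptions are known to lead to set theory elsewhere, including monadic logic (Shelah, 1975), automata on infinite words and pictures (Finkel, 2009), and $\omega$-automatic trees (Kuske et al., 2010). The closest precedent for our lower bound is the $\Sigma^2_1$-completeness of HyperCTL\* satisfiability (Fortin et al., 2021). That logic can compare different paths at equal times, whereas we have to construct such a comparison. Cuvelier and Morvan (2026) study homomorphism problems for automatic structures, which are countable. Our four-move game reduces to a hat puzzle (see Hardin and Taylor, 2008). Its analysis borrows from Sierpiński (1951), Kuratowski (1951) and the sampling arguments behind strong Fubini theorems (Freiling, 1986; Shipman, 1990).

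**Structure of the paper.** Section 2 recalls the operators. Section 3 treats the four-move game, Section 4 proves the lower bound, and Section 5 gives the decision procedure. Section 6 lists what remains open. Two routine proofs are in the appendix.

## 2. Preliminaries

We work in ZFC. Sets of strategies, moves and utilities are non-empty. For a stream $\rho=\rho_0\rho_1\cdots$ we write $\rho|n$ for its prefix of length $n$, and $[w]$ is the set of streams extending the word $w$. The next two definitions are those of Ghani et al. (2018b), specialised to open games $(1,R)\to(Y,R)$ whose coutility is the identity.

**Definition 1.** A *game over $R$* is a tuple $\mathcal G=(\Sigma,Y,P,E)$ with a play function $P:\Sigma\to Y$ and an equilibrium function $E:R^Y\to\mathcal P\Sigma$. It is *finite* if $\Sigma$, $Y$ and $R$ are. A *morphism* $\mathcal G\to\mathcal G'$ of games over $R$ is a pair $\alpha_Y:Y\to Y'$, $\alpha_\Sigma:\Sigma\to\Sigma'$ such that $\alpha_YP=P'\alpha_\Sigma$, and such that $\sigma\in E(k\circ\alpha_Y)$ implies $\alpha_\Sigma\sigma\in E'(k)$ for all $k:Y'\to R$.

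**Definition 2.**

(i) The *conditioned sequential composite* $\mathcal G\triangleright\mathcal H=(Y_{\mathcal G}\to\mathcal H)\circ\mathcal G$ has moves $Y_{\mathcal G}\times Y_{\mathcal H}$. Its strategies are pairs $(s,f)$ with $s\in\Sigma_{\mathcal G}$ and $f:Y_{\mathcal G}\to\Sigma_{\mathcal H}$. Such a pair plays $(Ps,P(f(Ps)))$. It is an equilibrium for $k$ if $s\in E_{\mathcal G}(\lambda y.\,k(y,P(fy)))$ and $fy\in E_{\mathcal H}(k(y,-))$ for all $y$.

(ii) In the *monoidal product* $\mathcal G\otimes\mathcal H$, strategies, moves and utilities are pairs, and play is componentwise. The pair $(\sigma,\tau)$ is an equilibrium for $(k_1,k_2)$ if $\sigma\in E_{\mathcal G}(k_1(-,P\tau))$ and $\tau\in E_{\mathcal H}(k_2(P\sigma,-))$.

(iii) The *iteration* $\mathcal G_\omega$ has strategies $\sigma:Y^*\to\Sigma$ and moves $Y^\omega$, also called plays. Let $\langle\sigma\rangle_w$ be the play $\rho\in[w]$ with $\rho_n=P(\sigma(\rho|n))$ for all $n\ge|w|$. Then $\sigma$ plays $\langle\sigma\rangle_\epsilon$. The equilibrium function is the greatest $\Gamma$ such that $\sigma\in\Gamma(k)$ implies both $\sigma(\epsilon)\in E_{\mathcal G}(\lambda y.\,k\langle\sigma\rangle_y)$ and $\sigma(y-)\in\Gamma(k(y-))$ for all $y$.

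We use the following description throughout. Its proof is in the appendix.

**Lemma 3.** *A strategy $\sigma$ is an equilibrium of $\mathcal G_\omega$ for $k$ if and only if $\sigma(w)\in E_{\mathcal G}(\lambda y.\,k\langle\sigma\rangle_{wy})$ for all $w\in Y^*$.*

**Definition 4.** Let $\mathcal A$ be a game over a finite set $R$, let $Z$ be finite, and let $\emptyset\ne K\subseteq R^Z$. The game $\mathcal A[K]$ over $Z$ has strategies $(\sigma,h)\in\Sigma_{\mathcal A}\times K$. Such a strategy plays $P\sigma$, and is an equilibrium for $c:Y_{\mathcal A}\to Z$ if $\sigma\in E_{\mathcal A}(h\circ c)$.

These are the equilibria of the ordinary composite $(\mathrm{id}\otimes\mathcal D)\circ\mathcal A$ of open games. Here $\mathcal D:(1,R)\to(1,Z)$ has strategy set $K$ and coutility $(h,z)\mapsto h(z)$, and all its strategies are equilibria.

A $\Sigma^2_1$ formula has the form $\exists F\subseteq\mathcal P\mathbb N.\ \varphi$, where $\varphi$ is a formula of second-order arithmetic with a predicate for $F$. Negations of such formulas are $\Pi^2_1$. Completeness refers to computable many-one reductions, with finite games given by their tables.

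## 3. A Four-Move Game and the Continuum Hypothesis

The player in our example accepts any move that is not the odd one out.

**Definition 5.** The game $\mathcal C$ has $\Sigma=Y=R=\{0,1,2,3\}$ and $P=\mathrm{id}$. A move $y$ belongs to $E(k)$ unless it is the only move with $k(y)\ne y$.

Let $X=Y^\omega$, with the uniform product measure $\mu$. A *guess set* is a set $\bigcup_{w\in W}[w\,g(w)]$, where $W\subseteq Y^*$ is prefix-free and $g:W\to Y$. Think of reading a stream and guessing, at most once, what its next letter will be. Guess sets are open and have measure at most $1/4$.

**Lemma 6.** *For each $k:X\to R$, the plays that are not equilibrium plays of $\mathcal C_\omega$ lie in a guess set. Conversely, for each guess set there is a $k$ for which it contains no equilibrium play.*

*Proof.* Call $w$ *critical for $y$* if $k$ is constantly $y'$ on $[wy']$ for every $y'\neq y$. Call $\rho\in[w]$ *safe from $w$* if there is no $n\ge|w|$ such that $\rho|n$ is critical for $\rho_n$ and $k(\rho)\ne\rho_n$.

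If no extension of $w$, including $w$ itself, is critical, then every play in $[w]$ is safe from $w$. Otherwise let $u$ be a minimal critical extension, critical for $y$ say. Each $\rho\in[uy']$ with $y'\ne y$ is then safe from $w$. Indeed $k(\rho)=y'$, and no extension of $uy'$ is critical because $k$ is constant on $[uy']$. These plays have three different utilities.

In both cases some play is safe from $w$. Moreover, unless $k$ is constantly $r$ on $[w]$, some such play has utility different from $r$. For every word $wy$ choose a play $\pi^{wy}$ safe from $wy$, with $k(\pi^{wy})\ne y$ if possible.

Let $\rho$ be safe from $\epsilon$. Put $\rho^\epsilon=\rho$. Put $\rho^{wy}=\rho^w$ if $\rho^w\in[wy]$, and $\rho^{wy}=\pi^{wy}$ otherwise. Let $\sigma(w)$ be the letter following $w$ in $\rho^w$, so that $\langle\sigma\rangle_w=\rho^w$. If the condition of Lemma 3 failed at $w$, then $w$ would be critical for $\sigma(w)$ and $k(\rho^w)\neq\sigma(w)$. This is impossible since $\rho^w$ is safe from $w$. So $\rho$ is an equilibrium play.

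For each minimal critical word $u$, fix a move $g(u)$ for which it is critical. By the second paragraph, every play that is not safe from $\epsilon$ lies in some $[u\,g(u)]$. This proves the first claim.

For the converse, given $W$ and $g$, let $k$ be $y$ on $[wy]$ for $w\in W$ and $y\ne g(w)$, and $g(w)+1 \bmod 4$ on $[w\,g(w)]$. No equilibrium plays $g(w)$ at $w$. ∎

The components of a utility function for a product can be chosen independently. Hence $\mathcal C_\omega^{\otimes d}$ is unsolvable exactly when $X^d$ has a *guessing cover*: a cover by sets $B_1,\dots,B_d$ such that each section of $B_i$ in direction $i$ is a guess set. The sets $B_i$ need not be measurable, so Fubini's theorem does not apply to them directly.

**Lemma 7.** *The square $X^2$ has no guessing cover.*

*Proof.* Suppose $B_1,B_2$ is one. The closed sets $F_y=\{x:(x,y)\notin B_1\}$ have measure at least $3/4$. For each word $w$ choose a countable $D_w\subseteq[w]$ maximising $\mu(\bigcup_{y\in D_w}F_y)$. Put
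$$D=\bigcup_wD_w,\qquad G_w=\bigcup_{y\in D\cap[w]}F_y .$$
By maximality, $F_y\setminus G_w$ is null for every $y\in[w]$.

For each $x$ the set $T_x=\{w:x\in G_w\}$ is prefix-closed. Let $N$ be the Borel set of pairs $(x,y)$ such that, for some $n$, the word $y|(n+1)$ is the unique child of $y|n$ in $T_x$. For fixed $x$ these $y$ form a guess set: guess at the first node with a unique child. By Fubini's theorem there is a $y$ with $\mu\{x:(x,y)\in N\}\le1/4$. We can therefore choose
$$x\in F_y\cap\bigcap_nG_{y|n}\quad\text{with}\quad(x,y)\notin N.$$

Since $(x,y)\notin B_1$, we have $(x,y)\in B_2$. So the section of $B_2$ at $x$ guesses $y_n$ at some $w=y|n$. Now $wy_n\in T_x$ and $(x,y)\notin N$, so $wa\in T_x$ for some $a\ne y_n$. Thus $x\in F_{y'}$ for some $y'\in[wa]$. The pair $(x,y')$ lies in neither $B_1$ nor $B_2$. ∎

For the cube we need two classical results. A *Sierpiński set* is an uncountable subset of $2^\omega$ that meets each null set in a countable set.

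**Fact 8.** (i) Under the continuum hypothesis (CH), the cube of a set of size continuum is a union of three sets, the $i$-th of which meets each line in direction $i$ in a finite set (Sierpiński, 1951).

(ii) After adding $\aleph_3$ random reals to a model of ZFC, there is a Sierpiński set of size $\aleph_3$ (see Kunen, 1984).

**Lemma 9.** *If there is a Sierpiński set of size $\aleph_3$, then $X^3$ has no guessing cover.*

*Proof.* Suppose $B_1,B_2,B_3$ is one, and let $\Omega=X^{\mathbb N}$. Let $N_i\subseteq\Omega^3$ consist of the triples $(\bar x,\bar y,\bar z)$ such that, for infinitely many $n$, at least a third of the index triples $a,b,c<n$ satisfy $(\bar x_a,\bar y_b,\bar z_c)\in B_i$.

Fix $\bar y$ and $\bar z$. For $B_1$ the fraction in question is the average of the $n$ variables
$$n^{-2}\,\bigl|\{(b,c):b,c<n,\ (\bar x_a,\bar y_b,\bar z_c)\in B_1\}\bigr|\qquad(a<n).$$
These are measurable and independent, lie in $[0,1]$, and have mean at most $1/4$. By Hoeffding's inequality their average reaches $1/3$ with probability at most $e^{-n/72}$. By Borel–Cantelli, each section of $N_1$ in direction 1 is null. The same holds for $N_2$ and $N_3$ in their directions.

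Reindexing bits identifies $\Omega$ with $2^\omega$ as a measure space. So $\Omega$ contains Sierpiński sets $S_1,S_2,S_3$ of sizes $\aleph_1,\aleph_2,\aleph_3$. Each null section excludes only countably many of their points. We can therefore choose, in order:

1. $\bar z\in S_3$ with $(S_1\times S_2\times\{\bar z\})\cap N_3=\emptyset$;
2. $\bar y\in S_2$ with $(S_1\times\{\bar y\}\times\{\bar z\})\cap N_2=\emptyset$;
3. $\bar x\in S_1$ with $(\bar x,\bar y,\bar z)\notin N_1$.

For large $n$ each $B_i$ accounts for less than a third of the index triples, so the sets do not cover $X^3$. ∎

**Theorem 10.** *The games $\mathcal C_\omega$ and $\mathcal C_\omega^{\otimes2}$ are solvable. The game $\mathcal C_\omega^{\otimes 3}$ is unsolvable under CH, and solvable if there is a Sierpiński set of size $\aleph_3$. So if ZFC is consistent, it does not decide whether $\mathcal C_\omega^{\otimes 3}$ is solvable.*

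*Proof.* Lemmas 6, 7 and 9 give the solvability claims. Every finite subset of $X$ lies in a guess set: guess at a depth where its elements have distinct prefixes. So under CH, Fact 8(i) yields a guessing cover of $X^3$. Independence follows from Fact 8(ii) and the relative consistency of CH. ∎

## 4. The Product of Two Iterated Games

We now show that two factors, each with an opening round, can express any $\Sigma^2_1$ sentence. We translate the sentence into a tiling problem and then build games that check the tiling. All the constructions are computable.

### 4.1. From arithmetic to tilings

Let $A$ and $Q$ be finite sets. For $D\subseteq A^3$ and $x,y\in A^\omega$, write $x\,D\,y$ if $(x_n,x_{n+1},y_n)\in D$ for all $n$. For $U,U'\subseteq Q$ we consider two kinds of *clause* about a map $p:A^\omega\to Q$:

- $U\Rightarrow\Box_DU'$ says that if $p(x)\in U$, then $p(y)\in U'$ for all $y$ with $x\,D\,y$;
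- $U\Rightarrow\Diamond_DU'$ says that if $p(x)\in U$, then $p(y)\in U'$ for some $y$ with $x\,D\,y$.

The first step is the familiar reading of quantifiers as modalities (Venema, 1995).

**Lemma 11.** *From a $\Sigma^2_1$ sentence one can compute non-empty finite sets $A,Q$ and finitely many clauses such that the sentence is true if and only if some $p:A^\omega\to Q$ satisfies the clauses.*

*Proof.* Consider the structure $(\mathcal P\mathbb N,\subseteq,\mathrm{Tl})$, where $\mathrm{Tl}(a,b)$ means $b=\{n:n+1\in a\}$. Represent numbers by singletons. Equality, being a singleton, zero, successor and membership are then first-order definable. Add relation symbols for $F$, addition and multiplication, and conjoin the recursion equations for the last two. This gives a first-order sentence $\psi$ that holds in some expansion of the structure exactly when the given sentence is true. We may assume that $\psi$ has no equality symbol and uses only $\neg,\wedge,\exists$ and the variables $v_1,\dots,v_m$.

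Let $A=\{0,1\}^m$, so that streams over $A$ are assignments to the variables. Let $Q$ consist of the sets of subformulas of $\psi$ that respect $\neg$ and $\wedge$. Put $U_\chi=\{q\in Q:\chi\in q\}$. Write $U=\Diamond_DU'$ for the pair of clauses $U\Rightarrow\Diamond_DU'$ and $(Q\setminus U)\Rightarrow\Box_D(Q\setminus U')$. Take the following clauses.

1. For each atom $\chi$ using $\subseteq$ or $\mathrm{Tl}$, take $U_\chi=\Diamond_DQ$, where $x\,D\,y$ says that $x$ satisfies $\chi$.
2. For all atoms $\chi=B(\bar v)$ and $\chi'=B(\bar v')$ with the same added symbol $B$, possibly equal, take $U_\chi\Rightarrow\Box_DU_{\chi'}$, where $x\,D\,y$ says that $x(\bar v)=y(\bar v')$.
3. For each $\chi=\exists v_i\,\chi'$, take $U_\chi=\Diamond_DU_{\chi'}$, where $x\,D\,y$ says that $x$ and $y$ agree outside $v_i$.
4. Take $Q\Rightarrow\Box_{A^3}U_\psi$.

Each of these relations is given by a subset of $A^3$. From a model of $\psi$, obtain $p$ by letting $p(x)$ be the set of subformulas true at $x$.

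Conversely, given $p$, interpret $B$ by all tuples $x(\bar v)$ with $B(\bar v)\in p(x)$. By 1 and 2, an atom of $\psi$ holds at $x$ exactly when it belongs to $p(x)$. By 3 and induction this extends to all subformulas, and by 4 the sentence $\psi$ holds. ∎

Our tilings live on the square of $T=A^*\cup A^\omega$, a tree together with its branches.

**Definition 12.** A *line rule* over a finite set $Z$ of tiles consists of $I\subseteq Z$, $\Delta\subseteq Z\times Z^A$ and finitely many sets $\Lambda\subseteq Z\times Z\times A$. A map $f:T\to Z$ *obeys* it if:

- (initial) $f(\epsilon)\in I$;
- (local) $(f(u),(f(ua))_{a\in A})\in\Delta$ for all $u\in A^*$;
- (limit) for each $\Lambda$ and each $x\in A^\omega$ there is an $n$ with $(f(x),f(x|n),x_n)\in\Lambda$.

Given two line rules, a *tiling* is a map $f:T\times T\to Z$ whose rows $f(-,t)$ obey the first and whose columns $f(s,-)$ obey the second.

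**Lemma 13.** *From finitely many clauses one can compute two line rules that admit a tiling if and only if the clauses are satisfiable.*

*Proof.* First add the trivially true clauses $\{q\}\Rightarrow\Box_=\{q\}$ for $q\in Q$, whose relation is equality of streams. A tile consists of:

- bits $\mathit{fin}_1,\mathit{fin}_2,\mathit{root},\mathit{eq},\mathit{next}$;
- elements $p_1,p_2\in Q$;
- letters $b,b'\in A$, and a letter $g_\gamma\in A$ for each $\Diamond$-clause $\gamma$.

Below $u,v$ range over words, $x,y$ over streams, $s,t$ over $T$, and $a$ over $A$. Each requirement is a conjunction of initial, local and limit conditions. On rows we require:

- (R1) $\mathit{fin}_1(u,t)=1$ and $\mathit{fin}_1(x,t)=0$.
- (R2) $\mathit{root}(\epsilon,t)=1$, $\mathit{root}(ua,t)=0$, $\mathit{next}(\epsilon,t)=0$ and $\mathit{next}(ua,t)=\mathit{eq}(u,t)$.
- (R3) $p_2(ua,t)=p_2(u,t)$, and $p_2(x,t)=p_2(x|n,t)$ for some $n$.
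- (R4) If $\mathit{fin}_2(x,t)=1$, then $\mathit{eq}(x|n,t)=1$ and $b(x,t)=x_n$ for some $n$.

On columns we require:

- (C1) $\mathit{fin}_2(s,v)=1$ and $b'(s,v)=b(s,va)$.
- (C2) $\mathit{eq}(s,\epsilon)=\mathit{root}(s,\epsilon)$ and $\mathit{eq}(s,va)=\mathit{next}(s,v)$.
- (C3) $p_1(s,va)=p_1(s,v)$, and $p_1(s,y)=p_1(s,y|n)$ for some $n$.
- (C4) For each clause $U\Rightarrow\Box_DU'$: if $\mathit{fin}_1=0$, $p_1\in U$ and $p_2\notin U'$ at $(s,y)$, then $(b(s,y|n),b'(s,y|n),y_n)\notin D$ for some $n$.
- (C5) For each clause $\gamma=(U\Rightarrow\Diamond_DU')$: if $\mathit{fin}_1=0$ and $p_1\in U$ at $(s,v)$, then $(b,b',g_\gamma)\in D$ there. Also, if $\mathit{fin}_1=0$, $p_1\in U$ and $p_2\notin U'$ at $(s,y)$, then $y_n\ne g_\gamma(s,y|n)$ for some $n$.

Take a tiling. By (R2), (C2) and induction, $\mathit{eq}(u,v)=1$ exactly when $|u|=|v|$. Then (R4) and (C1) give $b(x,v)=x_{|v|}$ and $b'(x,v)=x_{|v|+1}$. By (C3) and (R3) we can write $p_1(s,t)=p(s)$ and $p_2(s,t)=p'(t)$.

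Now (C4) says that $p(x)\in U$ and $x\,D\,y$ imply $p'(y)\in U'$. The added clauses give $p=p'$ on $A^\omega$, so $p$ satisfies all $\Box$-clauses. For a $\Diamond$-clause $\gamma$ and $p(x)\in U$, define $y$ recursively by $y_n=g_\gamma(x,y|n)$. By (C5), $x\,D\,y$ and $p(y)\in U'$.

Conversely, let $p$ satisfy the clauses. At $(s,t)$ let $\mathit{fin}_i$ say that coordinate $i$ is finite, and let $\mathit{root}$ say that $s=\epsilon$. Let $\mathit{eq}$ and $\mathit{next}$ say that both coordinates are finite with $|s|=|t|$ and $|s|=|t|+1$ respectively. Put
$$p_1(x,t)=p(x),\qquad p_2(s,y)=p(y),\qquad b(x,v)=x_{|v|},\qquad b'(x,v)=x_{|v|+1}.$$
Whenever $\gamma$ requires a witness for $x$, choose one, say $y$, and put $g_\gamma(x,v)=y_{|v|}$. Fill all remaining entries with one fixed element of $Q$ or $A$. This meets all the requirements. ∎

### 4.2. Definition of the games

Fix two line rules over $Z$ and a letter $a_0\in A$. The iterated game $\mathcal G$ will have moves $Y=A\sqcup\{\sharp,\flat\}$, and the opening round $\mathcal O$ will have moves $\{0,1\}$. There are three *kinds*: node, flag and limit. A *colour* is a tile together with two kinds, one for each direction. Let $\hat Z$ be the set of colours.

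A *test* specifies which moves of each round are allowed, given the colour $p(y)$ that each move $y$ leads to. The *idle* test allows everything. The remaining tests come in two copies, one for each direction $i\in\{1,2\}$.

In direction $i$, test (T0) allows all moves of $\mathcal G$. It allows both opening moves if $p(0)$ and $p(1)$ differ in their kind for the *other* direction, and neither move otherwise.

In the tests below, kinds and the line rule are those of direction $i$. Membership in $I$, $\Delta$ and $\Lambda$ refers to the tiles of the colours. Call $p:Y\to\hat Z$ *correct* if every $p(a)$ with $a\in A$ is a node and $(p(\sharp),(p(a))_a)\in\Delta$. There is one test (T4) for each $\Lambda$.

| Test | $a\in A$ is allowed | $\sharp$ is allowed | $\flat$ is allowed | Alarm colours |
|---|---|---|---|---|
| (T1) | never | always | never | all except nodes with tile in $I$ |
| (T2) | always | iff $p(\flat)$ is not a flag | never | nodes |
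| (T3) | iff $p(a)$ is a flag | always | iff no $p(a)$, $a\in A$, is a flag and $p$ is not correct | flags |
| (T4) | iff $(p(a),p(\sharp),a)\notin\Lambda$ | always | never | limits |

In the opening round, (T1)–(T4) never allow $1$, and allow $0$ exactly when $p(0)$ is an alarm colour.

Let $R$ be the set of pairs of a test and a colour. In both $\mathcal O$ and $\mathcal G$, strategies are moves and the play function is the identity. A move is an equilibrium for $k$ exactly when $k=\lambda y.(\theta,p(y))$ for a single test $\theta$ that allows the move at $p$. Put $\mathcal L=\mathcal O\triangleright\mathcal G_\omega$.

A colouring $g:\{0,1\}\times Y^\omega\to\hat Z$ *passes* $\theta$ if $\mathcal L$ has no equilibrium for $(\theta,g(-))$. Passing (T0) means that the kind for the other direction is constant. Each of (T1)–(T4) has a move that is always allowed, so the subgame after the opening move $1$ always has an equilibrium. Passing one of these tests therefore means that no equilibrium play of the subgame after $0$ has an alarm colour. We abbreviate $g(0,\rho)$ to $g(\rho)$.

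### 4.3. Proof of the lower bound

Give each $\rho\in Y^\omega$ a position $\tau\rho\in T$ and a kind $\kappa\rho$. A stream in $A^\omega$ is its own position and is a limit. For $u\in A^*$, the streams in $[u\sharp]$ have position $u$ and are nodes, and those in $[u\flat]$ have position $u$ and are flags. In the next two lemmas the direction is fixed.

**Lemma 14.** *Suppose $f:T\to Z$ obeys the line rule, and each $g(\rho)$ has tile $f(\tau\rho)$ and kind $\kappa\rho$. Then $g$ passes* (T1)–(T4).

*Proof.* For (T1) the only equilibrium play is $\sharp^\omega$, which is a node with tile $f(\epsilon)\in I$.

For (T2), a play with an alarm colour plays $\sharp$ at some $u\in A^*$. This is not allowed, since all plays in $[u\flat]$ are flags.

For (T3), suppose an equilibrium $\sigma$ plays a flag. Then it plays $\flat$ at some $u\in A^*$, so no $\langle\sigma\rangle_{ua}$ with $a\in A$ is a flag. At $ua$, the move $\flat$ leads to a flag, and a move in $A$ is allowed only if it leads to a flag. Hence $\sigma(ua)=\sharp$ for all $a$. At $u$, each $p(a)$ is then a node with tile $f(ua)$, and $p(\sharp)$ has tile $f(u)$. So $p$ is correct, and $\flat$ was not allowed.

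For (T4), a play with an alarm colour is some $x\in A^\omega$. For it to be an equilibrium play we would need $(f(x),f(x|n),x_n)\notin\Lambda$ for all $n$, contrary to the limit condition. ∎

A colouring that passes the tests need not have this form, since its kinds need not match the shape of the plays. The next lemma recovers a copy of $T$ from it regardless.

**Lemma 15.** *If $g$ passes* (T1)–(T4), *there is a map $e:T\to Y^\omega$, determined by the kinds of $g$ in the fixed direction, such that the tiles of $g\circ e$ obey the line rule.*

*Proof.* Let $Y_0=A\cup\{\sharp\}$. Call $w\in Y_0^*$ *active* if $g(w\flat a_0^\omega)$ is a flag. Call a word or stream over $Y_0$ *clean* if it has no prefix $w\sharp$ with $w$ active. Write $\sigma[\rho,y]$ for the strategy that follows $\rho$ at the prefixes of $\rho$ and plays $y$ everywhere else. We make three observations.

(a) *No stream $\rho$ over $Y_0$ is coloured as a flag.* Otherwise $\sigma[\rho,\sharp]$ is an equilibrium for (T3) whose play has an alarm colour.

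(b) *No clean stream $\rho$ is coloured as a node.* When $\sigma[\rho,a_0]$ plays $\sharp$ at $w$, the colour $p(\flat)=g(w\flat a_0^\omega)$ is not a flag. So this strategy is an equilibrium for (T2).

(c) *If $w$ is active, then $p(y)=g(wy\sharp^\omega)$ is correct.* Under (T3), every move of $\sigma[w\flat a_0^\omega,\sharp]$ is allowed, except possibly the move $\flat$ at $w$. The play is a flag, so that move is not allowed. By (a) no $p(a)$ is a flag, so $p$ must be correct.

We now define clean words $d(u)$, for $u\in A^*$, such that $e(u):=d(u)\sharp^\omega$ is coloured as a node. Put $d(\epsilon)=\epsilon$. By (T1), $g(e(\epsilon))$ is a node with tile in $I$.

Suppose $d(u)$ is defined. By (b), the stream $e(u)$ is not clean. Since $d(u)$ is clean, there is a least $m$ such that $d(u)\sharp^m$ is active. Put
$$d(ua)=d(u)\,\sharp^m a\qquad(a\in A).$$
These words are clean. By (c), each $g(e(ua))$ is a node and the local condition holds at $u$.

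For $x\in A^\omega$ let $e(x)$ be the stream extending all the words $d(x|n)$. It is clean, so by (a) and (b) it is coloured as a limit. For each $\Lambda$, the strategy $\sigma[e(x),\sharp]$ therefore makes a move that (T4) does not allow. This move must be some $x_n$, played at a word $d(x|n)\sharp^m$. At that word $p(x_n)=g(e(x))$ and $p(\sharp)=g(e(x|n))$, which gives the limit condition.

Finally, the construction of $e$ used only the set of active words. ∎

We can now assemble the reduction.

**Theorem 16.** *For finite games $\mathcal O,\mathcal G$ over the same set $R$, write $\mathcal L=\mathcal O\triangleright\mathcal G_\omega$.*

(i) *Given $\mathcal O$, $\mathcal G$ and a finite game $\mathcal H$ over $R\times R$, the existence of a morphism $\mathcal L\otimes\mathcal L\to\mathcal H$ is a $\Sigma^2_1$-complete problem.*

(ii) *Given $\mathcal O$, $\mathcal G$ and a set $K$ as in Definition 4, the solvability of $(\mathcal L\otimes\mathcal L)[K]$ is a $\Pi^2_1$-complete problem.*

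*Proof.* Strategies and plays of $\mathcal L\otimes\mathcal L$ are coded by reals. For a map $c$ from plays to a finite set and a finite table $k$, Lemma 3 expresses $\sigma\in E(k\circ c)$ in second-order arithmetic with parameter $c$. A morphism exists exactly when there is a $c$ such that each $\sigma$ has a suitable image among the finitely many strategies of $\mathcal H$. Unsolvability in (ii) says that for some $c$ no $h\circ c$ with $h\in K$ has an equilibrium. Both statements are $\Sigma^2_1$.

For hardness, apply Lemmas 11 and 13 to a $\Sigma^2_1$ sentence and take the games of Section 4.2. Call a colouring $c$ of the plays of $\mathcal L\otimes\mathcal L$ *good* if each row passes all tests of direction 1 and each column passes all tests of direction 2.

If $f$ is a tiling, put
$$c((j,\rho),(j',\rho'))=(f(\tau\rho,\tau\rho'),\ \kappa\rho,\ \kappa\rho').$$
Each kind depends only on its own coordinate, so (T0) is passed in both directions. By Lemma 14, $c$ is good.

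Conversely, let $c$ be good. By (T0), each kind depends only on its own coordinate. So Lemma 15 gives the same map $e_1$ for every row and the same map $e_2$ for every column. The tiles of $c((0,e_1s),(0,e_2t))$ then form a tiling. Thus the sentence is true exactly when a good colouring exists.

For a test $\theta$ of direction 1 put $h_\theta(z)=((\theta,z),(\mathrm{idle},z))$, and symmetrically for direction 2. Let $K$ be the set of these maps. Under the idle test every strategy of $\mathcal L$ is an equilibrium, and every play is played by some strategy. Hence $h_\theta\circ c$ has no equilibrium exactly when all lines in the direction of $\theta$ pass $\theta$. So the good colourings are precisely the utility functions for which $(\mathcal L\otimes\mathcal L)[K]$ has no equilibrium. This proves (ii).

For (i), let $\mathcal H$ have strategies and moves $\hat Z$ and the identity play function. Put $E_{\mathcal H}(k)=\emptyset$ for $k\in K$, and $E_{\mathcal H}(k)=\hat Z$ otherwise. A morphism into $\mathcal H$ must have the form $(c,c\circ P)$, and this pair is a morphism exactly when $c$ is good. ∎

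**Corollary 17.** *Neither problem in Theorem 16 is definable in second-order arithmetic. In particular, no recursively enumerable proof system derives exactly the positive instances, or exactly the negative ones. There are finite games $\mathcal O,\mathcal G,\mathcal H$ for which ZFC proves that a morphism $\mathcal L\otimes\mathcal L\to\mathcal H$ exists if and only if CH holds.*

*Proof.* Truth in second-order arithmetic reduces to each problem, so Tarski's undefinability theorem applies. CH is equivalent to the $\Sigma^2_1$ sentence that some linear order on $\mathcal P\mathbb N$ gives every element only countably many predecessors. The correctness of the reduction was proved in ZFC. ∎

## 5. Decidability without the Product

Call a game *sequential* if it is given by an expression built from finite games over one set $R$ using $\triangleright$ and $(-)_\omega$. Products of finite games are finite, so they may occur at the leaves. Iterations may be nested, so a stage game can have uncountably many moves. We decide a more general problem by induction on the expression.

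**Definition 18.** A *query* for a game $\mathcal A$ over a finite set $R$ consists of finite sets $C$ and $J$, and sets $N_j(a)\subseteq M_j(a)\subseteq R$ for $j\in J$ and $a\in C$. A *$j$-violation* of $c:Y\to C$ is a pair $(\sigma,k)$ such that
$$\sigma\in E(k),\qquad k(y)\in M_j(c(y))\ \text{ for all }y,\qquad k(P\sigma)\in N_j(c(P\sigma)).$$
A *solution* is a surjection $c:Y\to C$ with no violations. To *answer* a query is to decide whether it has a solution.

Queries for finite games are answered by enumeration. The step for $\triangleright$ is backward induction, and is proved in the appendix.

**Lemma 19.** *Queries for $\mathcal A\triangleright\mathcal B$ can be answered effectively from answers to queries for $\mathcal A$ and for $\mathcal B$.*

For iteration we use the following theorem.

**Fact 20** (Büchi and Landweber, 1969). Given a two-player turn-based game on a finite graph with an $\omega$-regular winning condition, it is decidable whether the first player has a winning strategy.

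Fix a query for $\mathcal A_\omega$, and let $Y$ be the set of moves of $\mathcal A$. If some $M_j(a)$ is empty, no surjection has a $j$-violation. We discard such indices $j$.

A *state* is a triple $q=(j,r,i)\in J\times R\times\{0,1\}$, and is *initial* if $i=1$. An element $a\in C$ *suits* $q$ if $r\in N_j(a)$ in the initial case, and if $r\in M_j(a)$ otherwise. Put $q[r']=(j,r',0)$. A *$q$-step towards $y$* is a map $v:Y\to R$ with $v(y)=r$ such that some $s\in E_{\mathcal A}(v)$ plays $y$.

A *certificate* for $c:Y^\omega\to C$ assigns a set $D_w$ of states to every word $w$. To every word $wy$ it also assigns a set $S_{wy}\subseteq D_w\cap D_{wy}$ and a relation ${\succ_{wy}}\subseteq D_w\times D_{wy}$. A *thread* along $\rho$ is a sequence of states $(q_n)_{n\ge n_0}$ that at each $n$ either *stays*, with $q_n=q_{n+1}\in S_{\rho|(n+1)}$, or *descends*, with $q_n\succ_{\rho|(n+1)}q_{n+1}$. We require:

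- (a) $D_\epsilon$ contains all initial states.
- (b) If $q\in D_w$ and $v$ is a $q$-step towards $y$, then $q\in S_{wy}$, or $q\succ_{wy'}q[v(y')]$ for some $y'$.
- (c) Along each $\rho$, no thread descends infinitely often, and $c(\rho)$ suits no state that lies in $S_{\rho|n}$ for all large $n$.

**Lemma 21.** *A map $c:Y^\omega\to C$ has no violations if and only if it has a certificate.*

*Proof.* Suppose $c$ has both a certificate and a $j$-violation $(\sigma,k)$. We follow pairs $(w,q)$ such that $q\in D_w$ has the form $(j,k\langle\sigma\rangle_w,i)$ and $c\langle\sigma\rangle_w$ suits $q$. By (a) we can start with $w=\epsilon$ and $i=1$.

The map $v(y')=k\langle\sigma\rangle_{wy'}$ is a $q$-step towards $y=P\sigma(w)$. By (b) we can stay and pass to $(wy,q)$, or descend to some $(wy',q[v(y')])$. Both moves preserve the invariant. By (c) the resulting thread stays forever from some $(w,q)$ on. Its path is then $\langle\sigma\rangle_w$, and $c\langle\sigma\rangle_w$ suits $q$, contradicting (c).

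Conversely, suppose $c$ has no violations. For a set $W$ of pairs $(w,q)$, call a $q$-step $v$ *$W$-supported at $w$* if $(wy',q[v(y')])\in W$ for all $y'$. Let $\Psi(W)$ consist of the pairs $(w,q)$ for which there is a $\rho\in[w]$ such that

- $c(\rho)$ suits $q$, and
- for each $n\ge|w|$, some $q$-step towards $\rho_n$ is $W$-supported at $\rho|n$.

The operator $\Psi$ is monotone. Let $W_0$ contain all pairs, put $W_{\xi+1}=\Psi(W_\xi)$, and take intersections at limit ordinals. This sequence decreases to a fixpoint $W_\infty$.

Suppose $(\epsilon,q)\in W_\infty$ for an initial state $q=(j,r,1)$. Take the corresponding play $\rho$ and steps. Define $\sigma$ along $\rho$ by the strategies underlying these steps, and set $k(\rho)=r$. Repeat from each supporting pair whose word has just left $\rho$, and so on. This defines $\sigma$ on all words and $k$ on all the plays $\langle\sigma\rangle_w$. On any other play $\rho'$ choose $k(\rho')\in M_j(c(\rho'))$. By Lemma 3 the result is a $j$-violation, which is impossible.

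Hence $D_w=\{q:(w,q)\notin W_\infty\}$ satisfies (a). For $q\in D_w$, let $\mathrm{rk}(w,q)$ be the ordinal $\xi$ with $(w,q)\in W_\xi\setminus W_{\xi+1}$. Put $q\succ_{wy}q'$ if $\mathrm{rk}(w,q)>\mathrm{rk}(wy,q')$. Put $q\in S_{wy}$ if some $q$-step towards $y$ is $W_\xi$-supported at $w$, where $\xi=\mathrm{rk}(w,q)$.

If $q\in S_{wy}$, then $(wy,q)\notin W_{\xi+1}$, since otherwise prefixing that step would put $(w,q)$ in $W_{\xi+1}$. So $q\in D_{wy}$ and $\mathrm{rk}(wy,q)\le\xi$. Condition (b) holds by construction.

Ranks never increase along a thread and drop at each descent, so there are only finitely many descents. If $q\in S_{\rho|n}$ for all large $n$, then $\mathrm{rk}(\rho|n,q)$ is eventually a constant $\xi$. If $c(\rho)$ suited $q$, we would get $(\rho|n,q)\in W_{\xi+1}$ for large $n$, a contradiction. This proves (c). ∎

**Lemma 22.** *Queries for $\mathcal A_\omega$ can be answered effectively from answers to queries for $\mathcal A$.*

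*Proof.* We describe a finite graph game in which Builder presents a certificate along a path chosen by an opponent. A position is a pair $(D,O)$, where $D$ is a set of states and $O\subseteq C$ lists the elements that must be used below the current word. Builder first chooses a position $(D,C)$ with all initial states in $D$.

At $(D,O)$, a *label* is a tuple $\ell=(S,\succ,D',O')$ with $S\subseteq D\cap D'$, ${\succ}\subseteq D\times D'$ and $O'\subseteq O$. Builder chooses a set $L$ of labels such that the sets $O'$ have union $O$ and some surjection $Y\to L$ satisfies (b). The opponent picks $\ell\in L$, and play continues at its position $(D',O')$.

Whether such a surjection exists is a query for $\mathcal A$, with $L$ in place of $C$ and indices $q=(j,r,i)\in D$:
$$M_q(\ell)=\{r':q\not\succ q[r']\},\qquad N_q(\ell)=\begin{cases}M_q(\ell)\cap\{r\}&\text{if }q\notin S,\\ \emptyset&\text{if }q\in S.\end{cases}$$
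Its violations are exactly the failures of (b). So we can compute the graph.

Builder wins if no thread descends infinitely often and there is an $a\in C$ such that $a$ suits no state that is eventually always in $S$, and eventually $O\subseteq\{a\}$. This condition is $\omega$-regular, so the winner is computable by Fact 20.

Suppose $c$ is a solution. Take a certificate and, for each $a\in C$, a play $\rho^a$ with $c(\rho^a)=a$. Put $O_w=\{a:\rho^a\in[w]\}$. Builder wins by keeping track of a word $w$, offering the labels of its children, and moving to a child with the chosen label.

Conversely, unfold a winning strategy into a labelling of $Y^*$, using a suitable surjection $Y\to L$ at each word. Let $c(\rho)$ be an element $a$ given by the winning condition along $\rho$. The labelling is a certificate for $c$. Each $a\in C$ remains in $O$ along some branch, so $c$ is surjective. By Lemma 21 it is a solution. ∎

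**Theorem 23.** *Given a sequential game $\mathcal A$, it is decidable whether there is a morphism from $\mathcal A$ to a given finite game $\mathcal H$. It is also decidable whether $\mathcal A$ is solvable, and whether $\mathcal A[K]$ is solvable for a given $K$.*

*Proof.* By Lemmas 19 and 22 we can answer queries for sequential games. For $K\subseteq R^Z$, the game $\mathcal A[K]$ is unsolvable exactly when, for some $C\subseteq Z$, the query $M_h(z)=N_h(z)=\{h(z)\}$ with $h\in K$ has a solution. Taking $K=\{\mathrm{id}_R\}$ covers $\mathcal A$ itself.

Now let $Z$ be the set of moves of $\mathcal H$. For $L\subseteq R^Z$ let $Z_L$ be the set of moves played by strategies in $\bigcap_{k\in L}E_{\mathcal H}(k)$, where an empty intersection contains all strategies. A map $c:Y_{\mathcal A}\to Z$ extends to a morphism exactly when, for every $L$,
$$\sigma\in\bigcap_{k\in L}E_{\mathcal A}(k\circ c)\quad\text{implies}\quad c(P\sigma)\in Z_L.$$
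Necessity is immediate. For sufficiency, choose the image of $\sigma$ using the set $L$ of all $k$ with $\sigma\in E_{\mathcal A}(k\circ c)$.

Replace each finite game in the expression for $\mathcal A$ by a game over $\mathcal P(R^Z)\times Z$ with the same strategies and play function, and with
$$E'(\lambda y.(L,p(y)))=\bigcap_{k\in L}E(k\circ p).$$
Let $E'$ be empty on all other utility functions. By induction and Lemma 3, the displayed equation also relates the resulting sequential game $\mathcal A'$ to $\mathcal A$.

Consider the query for $\mathcal A'$ with $M_L(z)=\{(L,z)\}$, where $N_L(z)=M_L(z)$ if $z\notin Z_L$ and $N_L(z)=\emptyset$ otherwise. A morphism exists exactly when this query has a solution for some $C\subseteq Z$. ∎

## 6. Conclusions and Future Work

For morphisms into finite games, conditioned sequencing and iteration of finite games admit a decision procedure. One monoidal product of two such games already makes the problem $\Sigma^2_1$-complete. Any sound effective calculus for this problem that covers all three operators must therefore be incomplete.

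We leave three questions open. First, our lower bound uses the opening round to make parallel lines select the same tree, and we do not know the complexity of morphisms from $\mathcal G_\omega\otimes\mathcal G_\omega$ to finite games. Second, we do not know whether the bound persists when all stage equilibria are Nash equilibria of utility maximisers. Third, Theorem 23 needs a finite target, and we do not know whether the existence of a morphism $\mathcal G_\omega\to\mathcal H_\omega$ is decidable for finite $\mathcal G$ and $\mathcal H$.

## Appendix A. Omitted Proofs

*Proof of Lemma 3.* Let $\Gamma(k)$ be the set of strategies satisfying the stated condition at every word. The condition at $\epsilon$ is the first requirement in Definition 2(iii). The conditions at the words beginning with $y$ say that $\sigma(y-)\in\Gamma(k(y-))$. So $\Gamma(k)\subseteq E_{\mathcal G_\omega}(k)$ by maximality. Conversely, if $\sigma\in E_{\mathcal G_\omega}(k)$, induction on $w$ gives $\sigma(w-)\in E_{\mathcal G_\omega}(k(w-))$. The first requirement for this strategy is the condition at $w$. ∎

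*Proof of Lemma 19.* Fix a query for $\mathcal A\triangleright\mathcal B$. A *summary* $\beta$ consists of a set $C^\beta\subseteq C$ and sets $N_j^\beta\subseteq M_j^\beta\subseteq R$ for $j\in J$. A map $b:Y_{\mathcal B}\to C$ *fits* $\beta$ if its range is $C^\beta$ and the following holds for each $j$. Whenever $\tau\in E_{\mathcal B}(k)$ and $k(z)\in M_j(b(z))$ for all $z$,

- $k(P\tau)\in M_j^\beta$, and
- if $k(P\tau)\in N_j(b(P\tau))$, then $k(P\tau)\in N_j^\beta$.

Whether some map fits $\beta$ is a query for $\mathcal B$ on the set $C^\beta$. It has two indices for each $j$, with the pairs of sets $(M_j(a),M_j(a)\setminus M_j^\beta)$ and $(M_j(a),N_j(a)\setminus N_j^\beta)$.

We claim that the original query has a solution exactly when there is a set $C'$ of summaries such that:

1. each $\beta\in C'$ is fitted by some map $b_\beta$;
2. the sets $C^\beta$ for $\beta\in C'$ cover $C$;
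3. the query for $\mathcal A$ on $C'$ with sets $(M_j^\beta,N_j^\beta)$ has a solution $c'$.

There are finitely many sets $C'$, so the claim proves the lemma.

Given such data, put $c(y,z)=b_{c'(y)}(z)$. This is a surjection. A $j$-violation $((s,f),k)$ of $c$ would give the $j$-violation $(s,\lambda y.\,k(y,P(fy)))$ of $c'$.

Conversely, given a solution $c$, let $c'(y)$ be the summary with the smallest sets that $c(y,-)$ fits. Let $C'$ be the range of $c'$. Then 1 and 2 hold. Suppose $(s,k')$ is a $j$-violation of $c'$. By minimality, for each $y$ there are $k_y$ and $\tau_y\in E_{\mathcal B}(k_y)$ with $k_y(P\tau_y)=k'(y)$ and $k_y(z)\in M_j(c(y,z))$ for all $z$. For $y=Ps$ they can be chosen with $k_y(P\tau_y)\in N_j(c(y,P\tau_y))$. Then $(s,\lambda y.\tau_y)$ and $k(y,z)=k_y(z)$ form a $j$-violation of $c$, a contradiction. ∎
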